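# A Short Proof of Convergence for Discriminative Learning of Alignment Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Substitution matrices and gap penalties can be learned from labeled pairs of sequences by maximizing a logistic likelihood, which in general is neither smooth nor concave. Ciach et al. (WABI 2026) proved that the limit points of a bounded, randomly perturbed subgradient method for this likelihood are almost surely Clarke-stationary. Their proof invokes the convergence theory for tame functions, which rests on o-minimality, Whitney stratifications and differential inclusions. In this work, we give a short, self-contained proof. Near any point, the log-likelihood is concave along the segments ending at that point. This yields one inequality, which both extends the textbook distance estimate for the subgradient method to this model and replaces Sard's theorem. The argument applies to individual trajectories, holds under weaker assumptions, and also shows that the log-likelihood values converge.

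**2012 ACM Subject Classification** Applied computing → Molecular sequence analysis

**Keywords and phrases** Sequence alignment, Subgradient method, Clarke subdifferential

## 1 Introduction

How well an alignment score separates two classes of sequence pairs depends on the substitution weights and gap penalties behind it. The DiscrimAlign model of Ciach, Zacharopoulou, Startek, Miasojedow and Alexiou [6] fits these parameters directly to a dataset $\mathcal D=\{(A_i,B_i,y_i)\}$ of unaligned pairs with labels $y_i\in\{0,1\}$. If $S_i(\theta)$ is the optimal alignment score of the $i$-th pair under parameters $\theta\in\mathbb R^n$, and $\alpha$ is an intercept, the pair is positive with probability

$$p_i(\theta)=\big(1+e^{-\alpha-S_i(\theta)}\big)^{-1}.$$

Optimal alignments change with $\theta$, so the log-likelihood $l(\theta)$ can have both convex and concave kinks. For a fixed $\alpha$, the model is fitted with the iteration

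$$\theta_{k+1}=\theta_k+\eta_kg_k+\xi_k,\qquad g_k\in\partial^Cl(\theta_k),\tag{1}$$

where $\eta_k$ are step lengths, $\xi_k$ are perturbations and $\partial^C$ is the Clarke subdifferential. The main theorem of ref. [6], Theorem 14, states that bounded trajectories of (1) almost surely have only Clarke-stationary limit points. It is proved there by checking the hypotheses of a general theorem of Davis et al. [8], with the help of Wilkie's theorem on the real exponential field [18].

**Our contribution.** We prove this theorem directly, for every dataset, alignment scheme and choice of subgradients (Theorem 6). The proof is built on the inequality

$$l(z)\le l(\theta)+\langle g,z-\theta\rangle\qquad\text{for all }g\in\partial^Cl(\theta),\tag{2}$$

which holds whenever $\theta$ is sufficiently close to a given point $z$. We use it twice. First, if $z$ is not stationary, it shows that nearby iterates are drawn towards a fixed point slightly uphill from $z$ until the log-likelihood exceeds $l(z)$ by a fixed margin. Second, with $g=0$, it shows that stationary points cannot approach $z$ from below, which prevents the log-likelihood from oscillating.

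Apart from basic facts about compact and convex sets, the only result used in this proof is Kolmogorov's criterion for the convergence of a random series. We also derive the batch version of the theorem, and show that a tie-breaking condition implicit in its original proof cannot be dropped.

## 2 Related work

Convergence proofs for non-smooth, non-convex subgradient methods can be divided into continuous-time and discrete-time ones. Continuous-time proofs interpolate the iterates and show that they approximate solutions of a differential inclusion [2]. They then need a chain rule along these solutions and a Sard-type theorem, which says that the values at stationary points fill no interval. Davis et al. [8] obtain both from Whitney stratifications [3], and this is the route taken in ref. [6]. Traoré [17] recently avoided stratifications for piecewise smooth functions, a class that contains $l$. That proof keeps the differential inclusion, derives the chain rule from Stampacchia's lemma, and uses the Morse–Sard theorem of Barbet, Dambrine and Daniilidis [1].

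Discrete-time proofs are older and are the closest to this work. Nurminskii [13] developed a general scheme that combines a local improvement property at non-stationary points with an analysis of level crossings. Norkin [12, 11] and Ermoliev and Norkin [10] applied it to *generalized differentiable* functions, for which (2) is an equality up to an error $o(\|\theta-z\|)$. These works establish local improvement by studying weighted averages of consecutive subgradients. They take the Sard-type property as an assumption, so applying them to $l$ requires a separate proof of it.

We borrow several ideas. The level-crossing argument follows Nurminskii's scheme, and a version of it appears in ref. [8]. Inequality (2) is an exact, one-sided form of Norkin's condition, and it comes from the polyhedral structure familiar from parametric alignment [14, 6]. Tracking a squared distance is the classical analysis of the convex subgradient method [16]. Adding the tail of the noise series to the iterates is also standard (see e.g. Lemma 4.1 in ref. [15]). To our knowledge, the new steps are the proof of local improvement through the distance to a single shifted point, and the use of (2) in place of a Sard-type theorem.

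## 3 Methods

### 3.1 The likelihood function

The *configuration* of an alignment is the vector $x\in\mathbb R^n$ that counts its substitutions and gap features. Let $\mathcal X_i$ be the set of configurations of the $i$-th pair. We use only that $\mathcal X_i$ is finite and non-empty, so local, global and glocal alignments with linear or affine gap penalties are all covered. For a fixed $\alpha$, the scores and the log-likelihood are

$$S_i(\theta)=\max_{x\in\mathcal X_i}\langle\theta,x\rangle,\qquad l(\theta)=\sum_{i=1}^{|\mathcal D|}\varphi_i(S_i(\theta)),\qquad\varphi_i(s)=y_i(\alpha+s)-\ln(1+e^{\alpha+s}).$$

A configuration attaining the maximum is *optimal* at $\theta$. Each $\varphi_i$ is concave and $|\varphi_i'|\le1$. Each $S_i$ is Lipschitz continuous, and hence so is $l$. Moreover, $l$ is smooth outside finitely many hyperplanes.

### 3.2 Two properties of the Clarke subdifferential

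▶ **Definition 1** (Clarke [7]). *The set $\partial^Cl(\theta)$ is the convex hull of all limits $\lim_j\nabla l(\theta'_j)$, where $\theta'_j\to\theta$ and $l$ is differentiable at each $\theta'_j$. A point $\theta$ is Clarke-stationary, or simply stationary, if $0\in\partial^Cl(\theta)$.*

All subgradients are bounded in norm by the Lipschitz constant of $l$. The first Lemma is standard. It states that the subgradients near a non-stationary point share a direction.

▶ **Lemma 2.** *If $z$ is not stationary, there exist a unit vector $v$ and $\gamma\in(0,1]$ such that $\langle g,v\rangle\ge2\gamma$ for all $\theta$ in a neighborhood of $z$ and all $g\in\partial^Cl(\theta)$.*

The second Lemma is the only place where the proof of the main theorem uses more about $l$ than Lipschitz continuity.

▶ **Lemma 3.** *Every $z\in\mathbb R^n$ has a neighborhood in which every $\theta$ satisfies Inequality (2).*

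The reason is that an alignment optimal at a point $\theta$ near $z$ remains optimal on the whole segment from $\theta$ to $z$. On this segment the model is an ordinary logistic regression, so $l$ is concave there. Complete proofs of all statements are given in the Appendix.

### 3.3 The subgradient method near a non-stationary point

We consider a single trajectory of (1), with no randomness, and assume that

$$\theta_k\text{ is bounded},\qquad 0<\eta_k\to0,\qquad\sum_k\eta_k=\infty,\qquad\sum_k\xi_k\text{ converges}.\tag{3}$$

Let $B(z,r)$ denote the closed ball with center $z$ and radius $r$. The next Lemma states that, after a late visit close to a non-stationary point, the log-likelihood rises by a fixed margin before the trajectory moves away.

▶ **Lemma 4.** *Assume (1) and (3). Let $z$ be non-stationary and let $r>0$. There exist $\delta>0$ and $K$ such that, whenever $m\ge K$ and $\|\theta_m-z\|\le\delta$, some $k\ge m$ satisfies*

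$$l(\theta_k)>l(z)+\delta\qquad\text{and}\qquad\theta_m,\dots,\theta_k\in B(z,r).$$

The proof uses the point $w=z+\varepsilon v$, with $v$ from Lemma 2 and a small $\varepsilon>0$. Together, Lemmas 2 and 3 give $\langle g_k,w-\theta_k\rangle\ge\delta$ as long as $l(\theta_k)\le l(z)+\delta$. Up to noise, the distance to $w$ therefore decreases. This keeps the trajectory near $z$, and it cannot continue forever.

## 4 Results

### 4.1 Convergence of the subgradient method

▶ **Theorem 5.** *Assume (1) and (3). Then $l(\theta_k)$ converges, and all limit points of $\theta_k$ are Clarke-stationary.*

If the values oscillated, they would repeatedly fall through every level in some interval. By Lemma 4, each of these levels would contain a stationary point. Some of these points would approach a limit from below, which Lemma 3 forbids. Once the values converge, Lemma 4 excludes non-stationary limit points.

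The theorem of Ciach et al. follows at once. As in their proof, the perturbations in different iterations are independent.

▶ **Theorem 6** (Theorem 14 in [6]). *Let $\xi_k$ be independent random vectors whose coordinates have mean zero and standard deviation $\sigma_k$. Suppose that $\eta_k>0$, $\sum\eta_k=\infty$, $\sum\eta_k^2<\infty$ and $\sigma_k/\eta_k\to0$. Let $\theta_k$ follow (1), with any starting point and any choice of subgradients. Then, almost surely, if $\theta_k$ is bounded, all its limit points are Clarke-stationary.*

**Proof.** Kolmogorov's criterion states that a series of independent, centered random variables with summable variances converges almost surely [9]. Since $\sigma_k\le\eta_k$ for large $k$, it applies to each coordinate of $\sum\xi_k$. Also $\eta_k\to0$. Thus (3) holds for almost every bounded trajectory, and Theorem 5 applies. ◀

### 4.2 Learning from random batches

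Theorem 15 in ref. [6] is a variant of the main theorem in which each step uses a random batch of pairs. Call a list of configurations *admissible* at $\theta$ if all of them are optimal at $\theta$, and all of them are uniquely optimal at some common point $\theta'$. This is the condition of Proposition 12 in ref. [6]. The original proof of the batch theorem draws each batch from one admissible list for the whole dataset, and inherits the boundedness assumption from the main theorem. We state both conditions explicitly.

▶ **Corollary 7.** *Let $\eta_k$ and $\xi_k$ be as in Theorem 6. At step $k$, let $(x_{k,i})_{i\le|\mathcal D|}$ be a list admissible at $\theta_k$ and determined by the past. Draw a batch $I_k$ of $N$ indices uniformly with replacement, independently of the past, and set*

$$\theta_{k+1}=\theta_k+\eta_k\hat g_k+\xi_k,\qquad\hat g_k=\sum_{i\in I_k}(y_i-p_i(\theta_k))\,x_{k,i}.$$

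*Then the conclusion of Theorem 6 holds.*

Ties between configurations occur only on finitely many hyperplanes. If each $\xi_k$ has a density and is independent of the past and of the current batch, then almost surely there are no ties after the first step, and the condition on the lists holds automatically. Without noise, admissibility within each batch is not enough, although the wording of Theorem 15 in ref. [6] would allow it.

▶ **Proposition 8.** *Suppose that the configurations only need to be admissible for the current batch. There is a dataset of two DNA pairs and a run with $N=1$, $\eta_k=1/(2k)$ and $\xi_k=0$ that is almost surely bounded but, with probability above $1/2$, has no Clarke-stationary limit point.*

This is an instance of the artificial critical points known to arise from sampling subgradients [5, 4]. It does not affect Theorem 6.

### 4.3 Comparison with earlier proofs

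The proofs discussed in Section 2 share two tasks with ours: showing that the objective improves near a non-stationary point, and controlling the values at stationary points. Table 1 lists the tools that each approach uses for them.

**Table 1** Ingredients of convergence proofs applicable to the log-likelihood $l$.

| Approach | Local improvement | Values at stationary points |
|---|---|---|
| Tame functions [6, 8] | Differential inclusion, chain rule from stratification | Sard theorem for stratifiable functions |
| Piecewise smooth functions [17] | Differential inclusion, chain rule from Stampacchia's lemma | Morse–Sard theorem for continuous selections |
| Generalized differentiable functions [10, 11] | Calculus of generalized gradients, analysis of their averages | Assumed |
| This work | Inequality (2) and one squared distance | Inequality (2) with $g=0$ |

## 5 Discussion

The convergence guarantee for DiscrimAlign follows from two elementary features of the model: each pair has finitely many alignments, and logistic regression has a concave log-likelihood. Accordingly, Theorem 5 and its proof remain valid when the functions $\varphi_i$ are replaced with any concave Lipschitz functions, such as negative hinge losses.

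The proof of Lemma 4 needs even less. Suppose that (2) holds only up to an error $o(\|\theta-z\|)$, as it does for generalized differentiable functions. For small $\varepsilon$ this error is at most $\delta/4$, and Estimate (5) below holds with $\delta/2$ in place of $\delta$. The shifted point therefore also simplifies the local step of the general discrete-time theory. The exact inequality is needed only to dispense with Sard's theorem.

Like the original theorem, our results assume a bounded trajectory, a fixed intercept and vanishing steps. We do not address the questions raised in ref. [6] about conditions for boundedness and about convergence of the whole sequence $\theta_k$.

## A Proofs

The first four proofs establish Theorem 5, and hence the main theorem. The last two concern batches only.

**Proof of Lemma 2.** The limits of gradients at $z$ form a compact set, so their convex hull $\partial^Cl(z)$ is compact. It does not contain $0$, so there exist a unit vector $v$ and $\gamma\in(0,1]$ with $\langle g,v\rangle>2\gamma$ for all $g\in\partial^Cl(z)$. Then $\langle\nabla l(\theta),v\rangle\ge2\gamma$ at all points of differentiability in some open neighborhood of $z$. Otherwise, a bounded sequence of gradients violating this bound would have a limit point $g\in\partial^Cl(z)$ with $\langle g,v\rangle\le2\gamma$. The bound is preserved by limits and convex combinations, so it holds for all subgradients in this neighborhood. ◀

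**Proof of Lemma 3.** A configuration that is not optimal at $z$ is not optimal near $z$ either. There are finitely many configurations, so $z$ has an open neighborhood $U$ such that every configuration optimal at a point $\theta\in U$ is also optimal at $z$. Optimality is a system of linear inequalities in the parameters, so such a configuration is optimal on the whole segment $[\theta,z]$.

Hence each $S_i$ is affine on this segment, and $l$ is concave on it. If $l$ is differentiable at $\theta\in U$, this gives

$$l(z)\le l(\theta)+\langle\nabla l(\theta),z-\theta\rangle.$$

Since $U$ is open and $l$ is continuous, taking limits and convex combinations gives (2) for all $\theta\in U$. ◀

**Proof of Lemma 4.** Take $v$ and $\gamma$ from Lemma 2. Choose $0<\varepsilon\le r/5$ so that Lemmas 2 and 3 both apply on $B(z,5\varepsilon)$. Set $w=z+\varepsilon v$ and $\delta=\gamma\varepsilon\le\varepsilon$. If $\theta_k\in B(z,5\varepsilon)$ and $l(\theta_k)\le l(z)+\delta$, then

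$$\langle g_k,w-\theta_k\rangle=\langle g_k,z-\theta_k\rangle+\varepsilon\langle g_k,v\rangle\ge-\delta+2\delta=\delta.\tag{4}$$

Let $e_k=\sum_{j\ge k}\xi_j$ and $u_k=\theta_k+e_k$, so that $e_k\to0$ and $u_{k+1}=u_k+\eta_kg_k$. Since $g_k$ is bounded, we can choose $K$ such that $\|e_k\|\le\varepsilon$ and $2\langle g_k,e_k\rangle+\eta_k\|g_k\|^2\le\delta$ for all $k\ge K$. For every $k\ge K$ that satisfies (4),

$$\begin{aligned}\|u_{k+1}-w\|^2&=\|u_k-w\|^2-2\eta_k\langle g_k,w-\theta_k\rangle+\eta_k\big(2\langle g_k,e_k\rangle+\eta_k\|g_k\|^2\big)\\&\le\|u_k-w\|^2-\delta\eta_k.\end{aligned}\tag{5}$$

Now let $m\ge K$ and $\|\theta_m-z\|\le\delta$, so that $\|u_m-w\|\le3\varepsilon$. For any $k\ge m$, the bound $\|u_k-w\|\le3\varepsilon$ implies $\|\theta_k-z\|\le5\varepsilon$. By induction using (5), both bounds hold up to and including the first $k\ge m$ with $l(\theta_k)>l(z)+\delta$. Such a $k$ exists, since otherwise (5) would hold for all $k\ge m$, contradicting $\sum\eta_k=\infty$. ◀

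**Proof of Theorem 5.** Let $l^*=\limsup_k l(\theta_k)$. Suppose that some subsequence $\theta_{k_j}$ converges to a point $q$ with $l(q)<l^*$.

Fix any $c\in(l(q),l^*)$. We have $l(\theta_k)>c$ infinitely often, and $l(\theta_{k_j})<c$ for large $j$. For large $j$, let $m_j$ be the last index before $k_j$ with $l(\theta_{m_j})\ge c$. Then $m_j\to\infty$ and $l(\theta_{m_j+1})<c$. Since $\theta_{k+1}-\theta_k\to0$ and $l$ is Lipschitz continuous, $l(\theta_{m_j})\to c$. Passing to a subsequence, we may assume that $\theta_{m_j}\to z_c$, where $l(z_c)=c$ and thus $z_c\ne q$.

Let $r=\|q-z_c\|/2$. For large $j$, the stretch $\theta_{m_j},\dots,\theta_{k_j}$ ends outside $B(z_c,r)$. The largest value of $l$ on this stretch is $l(\theta_{m_j})$, which tends to $l(z_c)$. By Lemma 4, this is possible only if $z_c$ is stationary.

The points $z_c$ form a bounded set, so $z_c\to z$ for some $z$ along a sequence of levels $c\uparrow l^*$. By continuity, $l(z)=l^*$. Once $z_c$ is close to $z$, Lemma 3 with $\theta=z_c$ and $g=0$ gives $l^*=l(z)\le l(z_c)=c$, a contradiction.

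Therefore $l$ equals $l^*$ at every limit point, and by boundedness $l(\theta_k)\to l^*$. If some limit point were not stationary, Lemma 4 would give $l(\theta_k)>l^*+\delta$ infinitely often, which is impossible. ◀

**Proof of Corollary 7.** Let $g_k=\sum_{i\le|\mathcal D|}(y_i-p_i(\theta_k))x_{k,i}$, and let $\theta'$ be a point at which all $x_{k,i}$ are uniquely optimal. They are then also uniquely optimal at $\theta=(1-t)\theta_k+t\theta'$ for $0<t\le1$. At such a point, $\nabla l(\theta)=\sum_i(y_i-p_i(\theta))x_{k,i}$. Letting $t\to0$ shows that $g_k\in\partial^Cl(\theta_k)$.

With $\kappa=N/|\mathcal D|$, the update can be written as

$$\theta_{k+1}=\theta_k+\kappa\eta_kg_k+\big(\xi_k+\eta_k(\hat g_k-\kappa g_k)\big).$$

The vectors $\hat g_k-\kappa g_k$ are uniformly bounded and have mean zero given the past. Since $\sum\eta_k^2<\infty$, the partial sums of $\sum\eta_k(\hat g_k-\kappa g_k)$ form a martingale bounded in $L^2$, and such a martingale converges almost surely [9]. The series $\sum\xi_k$ converges almost surely as before. Theorem 5 now applies with step lengths $\kappa\eta_k$. ◀

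**Proof of Proposition 8.** Take $\mathcal D=\{(\mathtt{ACC},\mathtt{GG},1),(\mathtt{AAC},\mathtt{GG},0)\}$ with $\alpha=-2$, local alignment and a linear gap weight. Let $a$ and $b$ be the weights of aligning $\mathtt A$ with $\mathtt G$ and $\mathtt C$ with $\mathtt G$. In the open region where $a,b>0$ and the gap weight is negative,

$$S_1=b+\max(a,b),\qquad S_2=a+\max(a,b).$$

Let $d$ be the direction $(-1,1)$ in the coordinates $(a,b)$. The one-sided derivative of $l$ along $d$ equals $2p_2$ if $a>b$, and $2(1-p_1)$ if $a\le b$. Hence every Clarke subgradient $g$ in the region satisfies $\langle g,d\rangle\ge2\min(p_2,1-p_1)>0$, and the region contains no stationary point.

Start at $k=1$ with $a=b=1$ and gap weight $-1$. When $a=b>0$, select the ungapped alignment of $\mathtt{AC}$ with $\mathtt{GG}$ for whichever pair is drawn. It is optimal for both pairs. It is admissible for each pair separately, being uniquely optimal for the first when $a>b>0$ and for the second when $b>a>0$. When $a=b\le0$, select the empty alignment, which is also admissible and stops the trajectory.

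Under this rule the gap weight never changes, and $a=b=t_k$ at every step. While $t_k>0$,

$$t_{k+1}=t_k+\eta_k\big(Y_k-(1+e^{2-2t_k})^{-1}\big),$$

where $Y_k$ is the label of the drawn pair and is uniform on $\{0,1\}$. The expected increment points towards $t=1$, and the increment has absolute value at most $\eta_k$. Therefore

$$M_k=(t_k-1)^2+\sum_{j\ge k}\eta_j^2$$

is a non-negative supermartingale with $M_1=\pi^2/24<1/2$. The maximal inequality for such processes gives $\mathbb P(\sup_kM_k\ge\lambda)\le M_1/\lambda$ for all $\lambda>0$ [9]. Letting $\lambda\to\infty$ shows that the trajectory is almost surely bounded. Taking $\lambda=1$ shows that $\inf_kt_k>0$ with probability above $1/2$. On this event, all limit points lie in the region with no stationary point. ◀
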